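# Positive Definiteness of Limiting Coderivative and Stability of Hypomonotone Flows

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $T$ be a set-valued mapping on $\mathbb R^n$ such that $T+r\mathbb I$ is maximally monotone for some $r\ge0$. We ask whether positive definiteness of the limiting coderivative at $(\bar x,\bar v)$ makes $\bar x$ a stable equilibrium of $\dot x\in\bar v-T(x)$. In general it does not, and $\bar x$ may repel every other trajectory. However, it implies exponential stability when the graph of $T$ is locally definable in a polynomially bounded o-minimal structure, e.g., semialgebraic, or when $T^{-1}$ has a $C^{1,1}$ localization. Both conditions are sharp: the implication fails in every other o-minimal structure, and for every concave modulus of continuity of the derivative that is weaker than the Lipschitz one. The positive results follow from a principle of linearized stability in terms of the graphical derivative, which is valid under either condition.

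**Keywords** Limiting coderivative · Positive definiteness · Hypomonotone mappings · Linearized stability · Differential inclusions · O-minimal structures

**Mathematics Subject Classification (2020)** Primary 49J53 · Secondary 34A60, 34D20, 47H20, 03C64

## 1 Introduction

Strong maximal monotonicity of a mapping $T:\mathbb R^n\rightrightarrows\mathbb R^n$ has two classical consequences. The solution $\bar x$ of $\bar v\in T(x)$ depends on $\bar v$ in a Lipschitzian way, and it attracts the trajectories of
$$\dot x(t)\in\bar v-T(x(t))\tag{1.1}$$
exponentially. For a smooth mapping, both conclusions hold locally as soon as the Jacobian at $\bar x$ is positive definite.

For hypomonotone mappings, Mordukhovich and Nghia [16] conjectured that positive definiteness of the limiting coderivative $D^*T(\bar x|\bar v)$ characterizes local strong maximal monotonicity. Nghia, Pham and Tran [17] found a counterexample. They also showed that the first consequence survives, namely strong metric regularity. Later work on local monotonicity and regularity includes [7, 8, 13]. To our knowledge, it has not been asked whether the second consequence survives. The nearly strong monotonicity discovered in [17] does not decide this. It only gives
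$$\tfrac12\tfrac{d}{dt}\|x-\bar x\|^2\le-\kappa\|x-\bar x\|^2+\varepsilon\|\dot x\|^2,$$
and the speed is not controlled by the distance to $\bar x$.

Stability of (1.1) is usually established by Lyapunov pairs [1, 20] or by a gradient structure. Kato [11] proved a principle of linearized stability for convex subdifferentials. Hoang and Nguyen [9] recently obtained sharp exponential estimates for semiconvex subanalytic subgradient systems and their perturbations. For general accretive operators, the linearization principles of Kato [12] and Ruess [19] require uniform estimates comparing resolvents, in addition to the existence of a derivative.

We answer the question for mappings such that $T+r\mathbb I$ is maximally monotone, with neither a potential nor resolvent estimates among the hypotheses. The answer is negative in general (Example 3.3). It is positive if the graph of $T$ is locally definable in a polynomially bounded o-minimal structure, or if $T^{-1}$ has a Lipschitz localization with a first-order expansion and quadratic remainder (Theorem 3.10). In both cases the graphical derivative determines the exact calmness modulus of the flow at $\bar x$, and hence decides exponential stability (Theorems 3.6 and 3.7, Corollary 3.8). The first condition is optimal among o-minimal structures (Corollary 3.13), and the second among moduli of continuity (Example 3.15).

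The main difficulty is that the graphical derivative may have a much smaller domain than $T$. It then says nothing about most initial points, and one must show that trajectories approach its domain in negligible time. In the definable case we split this initial motion into finitely many time scales. Each is governed by a homogeneous operator, to which a scaling argument of Bénilan and Crandall [2] applies.

Section 2 collects the tools. Section 3 contains the results and examples, and Section 4 lists some remaining questions.

## 2 Preliminaries

We follow the notation of [18]; $\mathbb I$ is the identity and $\mathbb B$ the closed unit ball. For $(\bar x,\bar v)\in\operatorname{gph}T$, the relation $z\in D^*T(\bar x|\bar v)(w)$ means that $(z,-w)$ is a limiting normal to $\operatorname{gph}T$ at $(\bar x,\bar v)$. As in [17], the coderivative is *positive definite* if
$$\langle z,w\rangle>0\quad\text{whenever } z\in D^*T(\bar x|\bar v)(w),\ w\ne0,\tag{2.1}$$
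and *positive definite with modulus* $\kappa>0$ if
$$\langle z,w\rangle\ge\kappa\|w\|^2\quad\text{whenever } z\in D^*T(\bar x|\bar v)(w).\tag{2.2}$$
The mapping $T$ is *proto-differentiable* at $(\bar x,\bar v)$ if the mappings $y\mapsto s^{-1}(T(\bar x+sy)-\bar v)$ converge graphically as $s\downarrow0$. Their limit is the graphical derivative $DT(\bar x|\bar v)$.

We call $T$ *maximally hypomonotone* with constant $r\ge0$ if $T+r\mathbb I$ is maximally monotone. The following facts are standard.

**(F1)** [3, Theorem 3.17 and Proposition 3.8] Let $T$ be maximally hypomonotone with constant $r$. For $x(0)\in\operatorname{cl}\operatorname{dom}T$ and locally integrable $p$, the inclusion $\dot x\in p(t)-T(x)$ has a unique solution that is continuous on $[0,\infty)$ and locally absolutely continuous on $(0,\infty)$. If $S_t$ denotes the flow for $p=0$, then
$$\|x(t)-S_tx'\|\le e^{rt}\|x(0)-x'\|+\int_0^te^{r(t-\xi)}\|p(\xi)\|\,d\xi.\tag{2.3}$$
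If $v\in T(x')$, then $t\mapsto S_tx'$ is locally Lipschitz on $[0,\infty)$ with speed at most $e^{rt}\|v\|$.

**(F2)** [18, Theorem 12.32] Let $A_k$ be maximally monotone with $0\in A_k(0)$. The sequence converges graphically if and only if the resolvents $(\mathbb I+cA_k)^{-1}$ converge pointwise for some, equivalently every, $c>0$. The limit is then maximally monotone, and its resolvents are the pointwise limits. By the Arzelà–Ascoli theorem, some subsequence always converges.

**(F3)** [3, Theorem 3.16], [4] Suppose that $A_k\to A$ as in (F2), that $0\le r_k\to r$, and that $\operatorname{cl}\operatorname{dom}A_k\ni y_k\to y\in\operatorname{cl}\operatorname{dom}A$. Then the solutions of $\dot u\in r_ku-A_k(u)$, $u(0)=y_k$, converge uniformly on bounded intervals to the solution of $\dot u\in ru-A(u)$, $u(0)=y$.

We refer to [6] for o-minimal structures on the real field. A structure is *polynomially bounded* if each definable function of one variable is $O(t^m)$ at $+\infty$ for some $m$. Semialgebraic sets and bounded subanalytic sets are definable in such a structure. In any o-minimal structure, a bounded definable function on $(0,\varepsilon)$ has a limit at $0$. We need two further results of Miller.

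**(F4)** [14] An o-minimal structure that is not polynomially bounded defines the exponential function.

**(F5)** [15], [6, 5.2] Let $H:(0,\infty)\times Y\to\mathbb R$ be definable in a polynomially bounded o-minimal structure. There is a *finite* set $\Gamma\subset\mathbb R$, with $s\mapsto s^\gamma$ definable for each $\gamma\in\Gamma$, such that the following holds for every $a\in Y$. Either $H(s,a)=0$ for all small $s$, or $s^{-\gamma}H(s,a)$ has a finite nonzero limit as $s\downarrow0$ for some $\gamma\in\Gamma$.

## 3 Positive Definiteness of Limiting Coderivative and Exponential Stability

Throughout this section, $T:\mathbb R^n\rightrightarrows\mathbb R^n$ is maximally hypomonotone with constant $r$. After a translation, we take $(\bar x,\bar v)=(0,0)\in\operatorname{gph}T$. We put
$$M:=T+r\mathbb I,\qquad X:=\operatorname{cl}\operatorname{dom}T,\qquad K:=\operatorname{cl}(\mathbb R_+X),$$
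and write $S_t:X\to X$ for the flow of (1.1).

**Definition 3.1 (exponential stability and calmness)** The origin is EXPONENTIALLY STABLE if there are $\Lambda,\alpha,\delta>0$ such that $\|S_tx\|\le\Lambda e^{-\alpha t}\|x\|$ for all $t\ge0$ and $x\in X\cap\delta\mathbb B$. The CALMNESS MODULUS of $S_t$ is
$$\operatorname{clm}S_t:=\limsup_{X\setminus\{0\}\ni x\to0}\frac{\|S_tx\|}{\|x\|},$$
with the value $0$ if $X=\{0\}$.

**Question 3.2 (positive definiteness as a stability criterion)** *Does (2.1), or at least (2.2), imply that the origin is exponentially stable?*

The classical field with bounded strain and logarithmic rotation (cf. [10]) shows that some further assumption is needed.

**Example 3.3 (a repelling equilibrium)** On $\mathbb R^2=\mathbb C$, define
$$T(x):=-(1+i\log|x|)\,x,\qquad T(0):=0.$$
This mapping is continuous. For $x\neq0$,
$$\nabla T(x)\zeta=-(1+i\log|x|)\zeta-ix\,\frac{\langle x,\zeta\rangle}{|x|^2},\qquad -\tfrac32|\zeta|^2\le\langle\nabla T(x)\zeta,\zeta\rangle\le-\tfrac12|\zeta|^2.$$
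Hence $T$ is maximally hypomonotone, while $-T$ is strongly monotone. In particular, $T$ has a continuous inverse $P$.

Since $|\nabla T(x)\zeta|\ge(|\log|x||-2)|\zeta|$, the mapping $P$ is $C^1$ near $0$ with $\nabla P(0)=0$. Thus $\operatorname{dom}D^*T(0|0)=\{0\}$, and (2.2) holds for every $\kappa$. Nevertheless $\langle T(x),x\rangle=-|x|^2$, so
$$|S_tx|=e^t|x|\quad\text{for all }x\in\mathbb C,\ t\ge0.$$
The product of $T$ with $\kappa\mathbb I$ gives an unstable example in which (2.2) is not vacuous.

We will show that each of the following conditions excludes this behavior.

- **(A)** The intersection of $\operatorname{gph}T$ with some ball centered at $(0,0)$ is definable in a polynomially bounded o-minimal structure.
- **(B)** $T^{-1}$ has a Lipschitz continuous single-valued localization $P$ at $0$ for $0$, and $P(w)=P_0(w)+O(\|w\|^2)$ as $w\to0$ for some positively homogeneous $P_0$.

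Under (2.1), the localization $P$ exists by [17, Corollary 3.11]. The expansion in (B) then holds if $P$ is $C^{1,1}$ or, more generally, strongly semismooth.

When $T$ is proto-differentiable at $(0,0)$, we write $T_0:=DT(0|0)$ and $C:=\operatorname{cl}\operatorname{dom}T_0$. By (F2), $T_0$ is maximally hypomonotone, and $C$ is a closed convex cone. Let $L_t$ be the flow of the *linearized inclusion* $\dot y\in-T_0(y)$. It is positively homogeneous, and
$$\|L_t\|:=\max\{\|L_ty\|\mid y\in C\cap\mathbb B\}$$
is continuous in $t$. The flow generated by $s^{-1}T(s\,\cdot)$ is $s^{-1}S_t(s\,\cdot)$. Thus (F3) gives
$$s_k^{-1}S_t(s_ky_k)\to L_ty\quad\text{if } s_k\downarrow0,\ s_ky_k\in X,\ y_k\to y\in C,\tag{3.1}$$
uniformly for bounded $t$. Every $y\in C$ is such a limit, so
$$\operatorname{clm}S_t\ge\|L_t\|.\tag{3.2}$$
The reverse inequality requires control of the directions in $K\setminus C$, and it fails in Example 3.3. Our first tool is the scaling argument of [2].

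**Lemma 3.4 (convergence of homogeneous flows)** *Let $A$ be maximally monotone with $0\in A(0)$. Suppose that $A(\mu y)=\mu^{1-\gamma}A(y)$ for all $\mu>0$, where $\gamma>0$. Then the flow $U_t$ of $\dot u\in-A(u)$ converges pointwise, as $t\to\infty$, to a nonexpansive and positively homogeneous retraction of $\operatorname{cl}\operatorname{dom}A$ onto $A^{-1}(0)$.*

*Proof* Uniqueness of solutions gives $U_t(\mu y)=\mu U_{\mu^{-\gamma}t}y$. For $t,h>0$, choose $\mu:=(t/(t+h))^{1/\gamma}$. Then $U_t(\mu y)=\mu U_{t+h}y$, and so
$$\|U_{t+h}y-U_ty\|\le(1-\mu)\|U_{t+h}y\|+\|U_t(\mu y)-U_ty\|\le2(1-\mu)\|y\|.$$
For fixed $h$, the right-hand side tends to $0$ as $t\to\infty$. Hence every cluster point $z$ of the bounded curve $U_ty$ is fixed by every $U_h$, which means that $0\in A(z)$. Since $\|U_ty-z\|$ is nonincreasing, $U_ty\to z$. The limit mapping inherits nonexpansiveness from $U_t$ and homogeneity from the scaling identity, and it fixes $A^{-1}(0)$. □

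For $\gamma\in[0,1]$, let $M^\gamma$ be the graphical limit of $s^{\gamma-1}M(s\,\cdot)$ as $s\downarrow0$, whenever it exists. It is maximally monotone, and replacing $s$ by $\mu s$ shows that $M^\gamma(\mu y)=\mu^{1-\gamma}M^\gamma(y)$. Put
$$D_\gamma:=\operatorname{cl}\operatorname{dom}M^\gamma,\qquad Z_\gamma:=(M^\gamma)^{-1}(0).$$
In particular, $M^0=T_0+r\mathbb I$ and $D_0=C$. For $\gamma>0$, let $\Pi_\gamma:D_\gamma\to Z_\gamma$ be the retraction of Lemma 3.4.

**Lemma 3.5 (passage through one time scale)**

**(i)** *The limit $M^1$ always exists, and $K\subset D_1$.*

**(ii)** *Suppose that $\gamma\in(0,1]$ and $M^\gamma$ exists. If $s_k\downarrow0$, $s_ky_k\in X$ and $y_k\to y\in D_\gamma$, then there are $t_k\in[0,s_k^{\gamma/2}]$ with $s_k^{-1}S_{t_k}(s_ky_k)\to\Pi_\gamma y$.*

*Proof* (i) Let $\varphi$ be the support function of the closed convex set $M(0)$. Monotonicity gives
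$$\varphi(x)\le\langle v,x\rangle\quad\text{for all }v\in M(x).\tag{3.3}$$
Suppose that $s_k\downarrow0$, $v_k\in M(s_ky_k)$ and $(y_k,v_k)\to(y,v)$. Then $v\in M(0)$, and $\varphi(y)\le\langle v,y\rangle$ by (3.3). Hence $v\in\partial\varphi(y)$. Every graphical cluster point of $M(s\,\cdot)$ is thus contained in $\partial\varphi$, and equals it by maximality. By (F2), $M^1=\partial\varphi$. Moreover, (3.3) shows that the cone $\operatorname{dom}\varphi$ contains $\operatorname{dom}M$. Therefore $K\subset\operatorname{cl}\operatorname{dom}\varphi=D_1$.

(ii) The curve $u_k(\tau):=s_k^{-1}S_{s_k^\gamma\tau}(s_ky_k)$ solves
$$\dot u\in rs_k^\gamma u-s_k^{\gamma-1}M(s_ku).$$
By (F3), it converges uniformly on bounded intervals to the trajectory of $M^\gamma$ starting at $y$. That trajectory tends to $\Pi_\gamma y$. If $\tau_k\to\infty$ slowly enough, then $\tau_k\le s_k^{-\gamma/2}$ and $u_k(\tau_k)\to\Pi_\gamma y$. Take $t_k:=s_k^\gamma\tau_k$. □

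We can now differentiate the flow under (A). The flow itself is not assumed to be definable.

**Theorem 3.6 (linearization of the flow I)** *Under (A), $T$ is proto-differentiable at $(0,0)$. Moreover, there is a nonexpansive and positively homogeneous retraction $\Pi:K\to C$ such that, for every $t>0$,*
$$s_k^{-1}S_t(s_ky_k)\to L_t(\Pi y)\quad\text{whenever } s_k\downarrow0,\ s_ky_k\in X,\ y_k\to y.\tag{3.4}$$
*Consequently, $\operatorname{clm}S_t=\|L_t\|$ for all $t>0$.*

*Proof* **Step 1: existence of the limits.** Choose $\delta>0$ such that $\operatorname{gph}M\cap(\delta\mathbb B\times\delta\mathbb B)$ is definable. For $s,h>0$, put
$$R(s,h,y):=s^{-1}(\mathbb I+hM)^{-1}(sy).$$
The vectors $x:=sR(s,h,y)$ and $v:=(sy-x)/h\in M(x)$ satisfy $\langle v,x\rangle\ge0$. Hence $\|x\|\le s\|y\|$ and $h\|v\|\le s\|y\|$. It follows that $R$ is definable on
$$\Omega:=\{(s,h,y)\mid s>0,\ 0<h\le1,\ s\|y\|\le\delta h\}.$$

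Observe that $R(s,cs^\gamma,\cdot)$ is the resolvent with parameter $c$ of $s^{\gamma-1}M(s\,\cdot)$. Suppose that $\gamma\in[0,1)$ and $s^\gamma$ is definable. For fixed $y$ and small $s$, the function $s\mapsto R(s,s^\gamma,y)$ is bounded and definable, so it converges as $s\downarrow0$. By (F2), $M^\gamma$ exists. The case $\gamma=0$ gives proto-differentiability.

**Step 2: finitely many time scales.** For $s,\theta>0$ and $y\in\mathbb R^n$, define
$$H(s,y,\theta):=\sup\big(\{0\}\cup\{h\mid(s,h,y)\in\Omega,\ \|y-R(s,h,y)\|\le\theta\}\big).$$
This function is definable and takes values in $[0,1]$. Let $\Gamma$ be the finite set given by (F5) with parameter $a=(y,\theta)$. Enumerate $(\Gamma\cap[0,1])\cup\{0,1\}$ as $0=\gamma_0<\dots<\gamma_m=1$. All the limits $M^{\gamma_j}$ exist, by Step 1 and Lemma 3.5(i). We claim that
$$Z_{\gamma_j}\subset D_{\gamma_{j-1}},\qquad j=1,\dots,m.\tag{3.5}$$

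Fix $y\in Z_{\gamma_j}$ and $\theta>0$. For each $c>\|y\|/\delta$, we have $(s,cs^{\gamma_j},y)\in\Omega$ for small $s$, and
$$R(s,cs^{\gamma_j},y)\to(\mathbb I+cM^{\gamma_j})^{-1}y=y.$$
Thus $H(s,y,\theta)\ge cs^{\gamma_j}$ for small $s$. Since $c$ is arbitrarily large, $s^{-\gamma_j}H(s,y,\theta)\to\infty$. The exponent of $H(\cdot,y,\theta)$ in (F5) therefore lies in $[0,\gamma_j)$, so it is at most $\gamma_{j-1}$. Hence there is $c_1>0$ with $H(s,y,\theta)>c_1s^{\gamma_{j-1}}$ for small $s$.

The residual $d(h):=\|y-R(s,h,y)\|$ is nondecreasing in $h$. Indeed, monotonicity of $M$ gives
$$\big(d(h)-d(h')\big)\big(d(h)/h-d(h')/h'\big)\le0,$$
which excludes $d(h)>d(h')$ for $h<h'$. Consequently, $\|y-R(s,c_1s^{\gamma_{j-1}},y)\|\le\theta$ for small $s$. In the limit,
$$\|y-(\mathbb I+c_1M^{\gamma_{j-1}})^{-1}y\|\le\theta.$$
Thus $\operatorname{dist}(y,D_{\gamma_{j-1}})\le\theta$ for every $\theta>0$, which proves (3.5).

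**Step 3: composition of the scales.** By (3.5) and Lemma 3.5(i), the mapping
$$\Pi:=\Pi_{\gamma_1}\circ\dots\circ\Pi_{\gamma_m}$$
is well defined from $K$ to $C$. It is nonexpansive and positively homogeneous. If $y\in\operatorname{dom}M^0$, there are $y_s\to y$ and bounded $w_s\in s^{-1}M(sy_s)$. For $j\ge1$ we have $s^{\gamma_j}w_s\to0$, so $y\in Z_{\gamma_j}$. Since these sets are closed, $\Pi$ fixes $C$.

Take sequences as in (3.4), so that $y\in K$. Apply Lemma 3.5(ii) successively with $\gamma_m,\dots,\gamma_1$, each time restarting at the points just reached. Inclusion (3.5) justifies each restart. We obtain times $t_k$ such that, for large $k$,
$$t_k\le m\,s_k^{\gamma_1/2}\quad\text{and}\quad z_k:=s_k^{-1}S_{t_k}(s_ky_k)\to\Pi y\in C.\tag{3.6}$$
Now $s_k^{-1}S_t(s_ky_k)=s_k^{-1}S_{t-t_k}(s_kz_k)$ and $t_k\to0$, so (3.1) yields (3.4).

Finally, apply (3.4) to unit vectors $y_k$ along which the calmness modulus is attained in the limit. Since $\|\Pi y\|\le1$, this gives $\operatorname{clm}S_t\le\|L_t\|$. Equality follows from (3.2). □

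Condition (B) yields the same formula by a different argument.

**Theorem 3.7 (linearization of the flow II)** *Under (B), $T$ is proto-differentiable at $(0,0)$, and $\operatorname{clm}S_t=\|L_t\|$ for all $t>0$.*

*Proof* The mappings $s^{-1}P(s\,\cdot)$ are uniformly Lipschitz and converge to $P_0$ uniformly on bounded sets. Hence $T$ is proto-differentiable with $T_0=P_0^{-1}$.

By (3.2), only the upper bound is needed, and we may assume $X\ne\{0\}$. Fix $t>0$. Choose $x_k=s_ky_k\in X$ with $s_k\downarrow0$, $\|y_k\|=1$, $y_k\to y$ and $\|S_tx_k\|/s_k\to\operatorname{clm}S_t$.

**Step 1: reduction to slow trajectories.** Lemma 3.5 with $\gamma=1$ gives $t_k\to0$ such that $s_k^{-1}S_{t_k}x_k\to z\in Z_1$ with $\|z\|\le1$. Since $0\in M^1(z)$, there are $z_k\to z$ with $\operatorname{dist}(0,T(s_kz_k))\to0$. Put
$$u_k(\tau):=s_k^{-1}S_\tau(s_kz_k),\qquad v_k:=-s_k\dot u_k.$$
By (F1), we have $\|u_k(\tau)\|\le e^{r\tau}\|z_k\|\le b$ on $[0,t]$ for some constant $b$. Also $v_k\in T(s_ku_k)$ almost everywhere, $v_k\to0$ in $L^\infty(0,t)$, and
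$$s_k^{-1}S_tx_k-u_k(t-t_k)\to0.\tag{3.7}$$

**Step 2: the component orthogonal to $C$.** Let $\pi$ be the orthogonal projection onto $E:=C^\perp$. For $w\in E$, the pair $(0,w)$ is monotonically related to $\operatorname{gph}M^0$. Hence $w\in M^0(0)=T_0(0)$, that is, $P_0(w)=0$. By (B), $P(w)=O(\|w\|^2)$ on $E$.

Fix $\lambda>0$ and put $w_k:=\lambda s_k\pi u_k$ and $q_k:=s_k^{-2}P(w_k)$. For large $k$, the functions $q_k$ are well defined and uniformly bounded on $[0,t]$. Apply hypomonotonicity to the pairs $(s_ku_k,v_k)$ and $(s_k^2q_k,w_k)$, and divide by $s_k^2$. This gives
$$\lambda\|\pi u_k\|^2\le-\langle\dot u_k,u_k\rangle-\langle v_k-w_k,q_k\rangle+r\|u_k-s_kq_k\|^2.$$
The middle term tends to zero uniformly. Integration yields
$$\lambda\limsup_{k\to\infty}\int_0^t\|\pi u_k\|^2\,d\tau\le\tfrac12b^2+rb^2t.$$
Since $\lambda$ is arbitrary, $\pi u_k\to0$ in $L^2(0,t)$.

**Step 3: the remaining component.** Given $(c,w)\in\operatorname{gph}M^0$, choose $(c_k,w_k')\to(c,w)$ with $w_k'\in s_k^{-1}M(s_kc_k)$. Monotonicity gives
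$$\tfrac12\tfrac{d}{d\tau}\|u_k-c_k\|^2+\langle w_k',u_k-c_k\rangle\le r\langle u_k,u_k-c_k\rangle.\tag{3.8}$$
The functions $\|u_k-c_k\|^2$ are thus uniformly bounded, with derivatives uniformly bounded above. Hence they have uniformly bounded variation.

Apply Helly's selection theorem with $c_k=0$, and with $c$ running through a basis of $E^\perp$ contained in $\operatorname{dom}M^0$. Along a subsequence, $\langle u_k,c\rangle$ converges pointwise for every $c$ in this basis. By Step 2, a further subsequence of $u_k$ converges almost everywhere to a function $u$.

Let $I\subset[0,t]$ be an interval of positive length, and let $\bar u$ be the mean of $u$ on $I$. Integrating (3.8) and passing to the limit, we get
$$|I|\,\langle w,\bar u-c\rangle\le2b^2(1+rt)\quad\text{for all }(c,w)\in\operatorname{gph}M^0\text{ with }\|c\|\le b.$$
Take $c:=(\mathbb I+hM^0)^{-1}\bar u$ and $w:=(\bar u-c)/h$. Then $|I|\operatorname{dist}(\bar u,C)^2\le2hb^2(1+rt)$ for every $h>0$, so $\bar u\in C$. By Lebesgue's differentiation theorem, $u(\tau)\in C$ almost everywhere.

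**Step 4: conclusion.** For almost every $\tau\in(0,t)$, we have $u_k(\tau)\to u(\tau)\in C$ and $\|u(\tau)\|\le e^{r\tau}$. By (3.1) and (3.7), $s_k^{-1}S_tx_k\to L_{t-\tau}u(\tau)$. Hence $\operatorname{clm}S_t\le e^{r\tau}\|L_{t-\tau}\|$. Letting $\tau\downarrow0$ finishes the proof. □

**Corollary 3.8 (principle of linearized stability)** *Assume (A) or (B). The origin is exponentially stable for (1.1) if and only if it is exponentially stable for $\dot y\in-DT(0|0)(y)$.*

*More precisely, suppose that $\|L_\tau\|<e^{-\alpha\tau}$ for some $\tau,\alpha>0$. Then there is $\delta>0$ such that every solution of $\dot x\in p(t)-T(x)$ with $\|x(0)\|\le\delta$ and $\|p\|_\infty\le\delta$ satisfies*
$$\|x(t)\|\le\Lambda\Big(e^{-\alpha t}\|x(0)\|+\int_0^te^{-\alpha(t-\xi)}\|p(\xi)\|\,d\xi\Big),\qquad t\ge0,\tag{3.9}$$
*with $\Lambda=e^{2(r+\alpha)\tau}$.*

*Proof* Stability passes from (1.1) to the linearized inclusion by (3.2). For the converse it suffices to prove (3.9). By Theorems 3.6 and 3.7, there is $\eta>0$ such that $\|S_\tau x\|\le e^{-\alpha\tau}\|x\|$ on $X\cap\eta\mathbb B$.

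Let $g(t)$ be the expression in parentheses in (3.9), and put $\ell:=e^{(r+\alpha)\tau}$. Choose $\delta$ with $\ell\delta(1+1/\alpha)\le\eta$, so that $\ell g\le\eta$. If $\|x(j\tau)\|\le\ell g(j\tau)$, then (2.3) gives
$$\|x((j+1)\tau)\|\le\ell e^{-\alpha\tau}g(j\tau)+\ell\int_{j\tau}^{(j+1)\tau}e^{-\alpha((j+1)\tau-\xi)}\|p(\xi)\|\,d\xi=\ell g((j+1)\tau).$$
By induction, this bound holds at all multiples of $\tau$. Applying (2.3) with $x'=0$ on $[j\tau,(j+1)\tau]$ yields $\|x(t)\|\le\ell^2g(t)$. □

It remains to pass from the coderivative to the graphical derivative. We use generalized Jacobians, in the spirit of [17, Theorem 3.14] and [8].

**Lemma 3.9 (positivity of the graphical derivative)** *Let $T$ be proto-differentiable at $(0,0)$, and let $w\in T_0(y)$ with $y\ne0$. Then (2.1) implies $\langle w,y\rangle>0$, and (2.2) implies $\langle w,y\rangle\ge\kappa\|y\|^2$.*

*Proof* Put $\rho:=r+1$. The mapping $J:=(T+\rho\mathbb I)^{-1}$ is nonexpansive on $\mathbb R^n$. Let $B$ be a limit of Jacobians of $J$ at points tending to $0$. For every $z$, the vector $(B^Tz,-z)$ is a limiting normal to $\operatorname{gph}J$ at the origin. A linear change of variables gives
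$$z-\rho B^Tz\in D^*T(0|0)(B^Tz).$$

Under (2.2), this implies $\|\mathbb I-2(\rho+\kappa)B^T\|\le1$. Transposing, we obtain
$$\langle q,Bq\rangle\ge(\rho+\kappa)\|Bq\|^2\quad\text{for all }q.\tag{3.10}$$

Under (2.1), the matrix $G:=\mathbb I-2\rho B$ satisfies $\|G^Tz\|\le\|z\|$, with equality only if $G^Tz=z$. Suppose that $\|Gq\|=\|q\|$. Then $G^TGq=q$, so $z:=Gq$ is an equality case. Hence $Gq=q$, that is, $Bq=0$. This proves
$$\langle q,Bq\rangle>\rho\|Bq\|^2\quad\text{whenever }Bq\ne0.\tag{3.11}$$

By convexity of $\|\cdot\|^2$, both (3.10) and (3.11) pass to convex combinations, and so to every $B$ in the Clarke Jacobian of $J$ at $0$. For $q:=w+\rho y$, we have $y=\lim_{s\downarrow0}J(sq)/s$. The mean value theorem and upper semicontinuity of the Clarke Jacobian [5, Propositions 2.6.5 and 2.6.2] give such a $B$ with $y=Bq$. Since $\langle w,y\rangle=\langle q,Bq\rangle-\rho\|Bq\|^2$, both assertions follow. □

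We now answer Question 3.2 under (A) or (B).

**Theorem 3.10 (exponential stability under positive definiteness)** *Let $T$ be maximally hypomonotone with $0\in T(0)$, and assume (A) or (B).*

**(i)** *If $D^*T(0|0)$ is positive definite, then the origin is exponentially stable.*

**(ii)** *If $D^*T(0|0)$ is positive definite with modulus $\kappa$, then for every $\alpha\in(0,\kappa)$ and every $\Lambda>1$ there is $\delta>0$ such that (3.9) holds whenever $\|x(0)\|\le\delta$ and $\|p\|_\infty\le\delta$.*

*Proof* A solution of the linearized inclusion satisfies $\frac{d}{dt}\|y\|^2=-2\langle w,y\rangle$ almost everywhere, with $w\in T_0(y)$.

In case (i), Lemma 3.9 gives $\|L_1y\|<\|y\|$ for every $y\in C\setminus\{0\}$. By compactness, $\|L_1\|<1$, and Corollary 3.8 applies.

In case (ii), Lemma 3.9 gives $\|L_\tau\|\le e^{-\kappa\tau}<e^{-\alpha\tau}$ for every $\tau>0$. Apply Corollary 3.8 with $\tau$ so small that $e^{2(r+\alpha)\tau}\le\Lambda$. □

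**Remark 3.11** A $\kappa$-strongly monotone mapping satisfies (3.9) with $\alpha=\kappa$ and $\Lambda=1$, and part (ii) comes arbitrarily close to these constants. The value $\Lambda=1$ cannot be reached in general. Consider
$$T(x):=(x_1-4x_2^{2/3},\,2x_2^{1/3}),$$
with real cube roots. Its Jacobian off $\{x_2=0\}$ shows that it is maximally hypomonotone with $r=5/3$. Its inverse is $P(v)=(v_1+v_2^2,v_2^3/8)$, so (A), (B) and (2.2) hold with $\kappa=1$. Yet $\langle T(x),x\rangle=-x_1^2/2$ on the curve $x_1=2x_2^{2/3}$. The norm therefore increases along trajectories at points arbitrarily close to the origin.

**Remark 3.12** In [17], $T$ is only assumed to be locally hypomonotone with locally closed graph. Suppose that such a mapping satisfies (2.1). Extend a monotone piece of the graph of $T+r\mathbb I$ around $(0,0)$ to a maximally monotone $\widetilde M$. The Mordukhovich criterion shows that $T+(r+1)\mathbb I$ is metrically regular at $(0,0)$. Hence every small vector equals $x+v$ for some $(x,v)$ in that piece. The mapping $(x,v)\mapsto x+v$ is injective on $\operatorname{gph}\widetilde M$, so the graphs of $T$ and $\widetilde M-r\mathbb I$ coincide near $(0,0)$.

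Conditions (A) and (B) are local. When one of them holds, Theorem 3.10 thus applies to a solution of (1.1) for as long as $(x,-\dot x)$ stays in this neighborhood. We do not claim that the velocity stays there.

The first of our two conditions is exactly the right one among o-minimal structures.

**Corollary 3.13 (characterization of polynomial boundedness)** *For an o-minimal structure $\mathcal S$ on the real field, the following are equivalent:*

**(i)** *$\mathcal S$ is polynomially bounded.*

**(ii)** *In every dimension, (2.1) implies exponential stability for all maximally hypomonotone mappings definable in $\mathcal S$.*

**(iii)** *In dimension two, (2.2) implies Lyapunov stability for all such mappings.*

*Proof* Theorem 3.10 gives [(i)⇒(ii)], and [(ii)⇒(iii)] is clear. If (i) fails, then (F4) shows that the mapping of Example 3.3 is definable in $\mathcal S$. Hence (iii) fails. □

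In fact, under (A) the coderivative of Example 3.3 forces the opposite extreme of dynamical behavior.

**Corollary 3.14 (convergence in finite time)** *Assume (A) and $\operatorname{dom}D^*T(0|0)=\{0\}$. Then there is $\beta>0$ such that the trajectory from each sufficiently small $x\in X$ reaches the origin in time $O(\|x\|^\beta)$.*

*Proof* Condition (2.2) holds for every $\kappa$, so $C=\{0\}$ by Lemma 3.9. Put $\beta:=\gamma_1/3$, with $\gamma_1$ as in the proof of Theorem 3.6. For any nonzero $x_k\to0$ in $X$, apply (3.6) along a subsequence with $s_k:=\|x_k\|$. Since $t_k\le s_k^\beta$ for large $k$, estimate (2.3) gives $\|S_{s_k^\beta}x_k\|=o(s_k)$ along this subsequence. Hence
$$\|S_{\|x\|^\beta}x\|\le\tfrac12\|x\|\quad\text{for all small }x\in X.$$
Iterating, we see that the origin is reached by time $\|x\|^\beta/(1-2^{-\beta})$. □

Next we show that Lipschitz continuity of $\nabla P$ is the exact threshold for smooth inverses.

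**Example 3.15 (sharpness of the $C^{1,1}$ condition)** Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$. We construct a maximally hypomonotone $T$ on $\mathbb C$ with the following properties:

- $T^{-1}$ has a $C^1$ localization $P$ whose derivative has modulus of continuity $O(\omega)$;
- $\nabla P(0)=0$, so (2.2) holds for every $\kappa$;
- no nonzero trajectory tends to the origin.

Taking $\omega(t)=t\log(e/t)$ for $t\le1$ and $\omega(t)=1$ for $t\ge1$ gives $P\in C^{1,\nu}$ for all $\nu<1$.

Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $[0,1]$ and $\psi=1$ on $[2,\infty)$. Choose $b>0$ with $b^2\ge8\max\psi'$, and put
$$\Phi(q):=\Big(\frac{b\psi(|q|)}{|q|}+i\psi(|q|)^2\Big)q,\qquad\Phi(0):=0.$$
In the polar frame at radius $\rho=|q|$, the symmetric part of $\nabla\Phi$ is
$$\begin{pmatrix}b\psi'&\rho\psi\psi'\\ \rho\psi\psi'&b\psi/\rho\end{pmatrix}.$$
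It is positive semidefinite because $b^2\ge\rho^3\psi\psi'$. Thus $\Phi$ is monotone. Its derivative is bounded and Lipschitz continuous.

Set $\rho_1:=1$. Given $\rho_k$, choose $\sigma_k\in(0,\rho_k/2]$ so small that
$$\varepsilon_k:=b\sigma_k/\rho_k\le2^{-k}\min\{1,\omega(\sigma_k)\},$$
and set $\rho_{k+1}:=\sigma_k$. This choice is possible because $\sigma/\omega(\sigma)\to0$. The mapping
$$Q(q):=\sum_{k\ge1}\varepsilon_k\sigma_k\Phi(q/\sigma_k)$$
is monotone and $C^1$, with $\nabla Q(0)=0$. Concavity gives $\min\{1,t/\sigma\}\le\omega(t)/\omega(\sigma)$. Hence, for some constant $c$,
$$\|\nabla Q(q)-\nabla Q(q')\|\le c\sum_{k\ge1}\varepsilon_k\min\Big\{1,\frac{|q-q'|}{\sigma_k}\Big\}\le c\,\omega(|q-q'|).$$
Moreover, $Q$ commutes with rotations, and $|Q(q)|$ is a strictly increasing unbounded function of $|q|$. Thus $Q$ is a homeomorphism.

Define $T:=Q^{-1}-2\mathbb I$, which is continuous and maximally hypomonotone. Near $0$, its inverse is $P=Q\circ(\mathbb I-2Q)^{-1}$. This gives the first two properties.

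On the circle $|q|=\rho_k$, the terms of the series with index below $k$ vanish. Hence $Q(q)=(g_k+if_k)q$ there, where
$$f_k:=\sum_{j\ge k}\varepsilon_j,\qquad g_k:=\sum_{j\ge k}\varepsilon_j\frac{b\sigma_j}{\rho_k}\le\varepsilon_kf_k\le f_k^2.$$
For $x=Q(q)$, it follows that $\langle q,x\rangle=g_k\rho_k^2\le|x|^2$, and so $\langle T(x),x\rangle\le-|x|^2$. The field $-T$ therefore points strictly outward on a sequence of circles shrinking to the origin. No trajectory can cross these circles inward, which gives the third property.

Our last example shows that Theorem 3.10 cannot be strengthened to contraction of nearby trajectories for all small constant $p$, even for polynomial data.

**Example 3.16 (instability of nearby equilibria)** On $\mathbb C\times\mathbb R$, let $Q(z,u):=((|z|^2+iu)z,\,u)$. Its Jacobian has the quadratic form
$$(\zeta,\eta)\mapsto|z|^2|\zeta|^2+2\langle z,\zeta\rangle^2+\eta\langle iz,\zeta\rangle+\eta^2\ge0.$$
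Hence $T:=Q^{-1}-\frac12\mathbb I$ is semialgebraic and maximally hypomonotone. Since $\nabla Q(0)=\operatorname{diag}(0,0,1)$, condition (2.2) holds with $\kappa=\frac12$. The origin is exponentially stable by Theorem 3.10.

For $u\ne0$, the Jacobian $\nabla Q(0,u)$ is invertible. As the values of $Q^{-1}$ are convex, $T$ is single-valued and smooth near $(0,u)$, with $T(0,u)=(0,u/2)$. Its Jacobian there has the eigenvalues $-\frac12\pm i/u$. Thus, for every $u\ne0$, the point $(0,u)$ is an unstable equilibrium of $\dot x\in(0,u/2)-T(x)$.

## 4 Conclusion

For maximally hypomonotone mappings on $\mathbb R^n$, positive definiteness of the limiting coderivative does not by itself stabilize an equilibrium, because rotation of unbounded frequency is invisible to the coderivative. Polynomially bounded definability and a quadratic remainder for the inverse each remove this obstruction. Under either condition, the graphical derivative decides exponential stability, and a coderivative modulus $\kappa$ yields every decay rate below $\kappa$, although local monotonicity may fail.

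We do not know whether (A) and (2.1) also force the velocity to tend to zero uniformly for initial points near the equilibrium. That would remove the restriction in Remark 3.12. It would also be useful to compute the retraction $\Pi$ of Theorem 3.6 from the data of concrete variational systems, and to find a substitute for (A) in Hilbert spaces.
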